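# Capacitated Facility Location: Facets and Separation of the Submodular Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the submodular inequalities for the capacitated facility location problem. Their coefficients are differences of maximum flow values, and facet conditions have been known only for special subfamilies. We assume throughout that the demand can be met, with capacity to spare, when any one depot is closed.

We give necessary and sufficient conditions for an arbitrary submodular inequality to define a nontrivial facet. The conditions are combinatorial and can be checked in polynomial time. If the depot set of the inequality is not the set of all depots, a polynomial algorithm decomposes the inequality into facet defining submodular inequalities and constraints of the formulation. For suitable data every connected partial order yields a facet. Such facets can be stronger, by an unbounded factor, than all flow cover, effective capacity and single depot facets together.

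Exact separation is shown to be strongly NP-complete for equal capacities and unit demands. This holds for the flow cover inequalities with a free client set, and it holds for the whole family even if only two depots are fractional.

Real coefficients on the flow variables remove the difficulty for any given depot set $S$ with $\sum_{j\in S}(1-y_j)\le 1$. If the point violates any valid inequality whose $y$-variables belong to $S$, we find a violated facet in polynomial time. If the sum is bounded by a constant, we obtain an approximation scheme.

*Key words:* Cutting planes; Facets; Separation; Location problems.

---

We study the submodular inequalities for the capacitated facility location (CFL) problem. They were introduced by Wolsey (1989) for fixed-charge networks, and adapted to CFL by Aardal, Pochet and Wolsey (1995). The family contains the flow cover inequalities of Padberg, Van Roy and Wolsey (1985). Aardal et al. characterized the facets among the effective capacity inequalities, and gave two further classes of facets, the single depot and multi depot inequalities. For general members of the family the coefficients have no closed form, and the facet question remained open. Atamtürk, Tezel and Küçükyavuz (2017) obtained explicit coefficients and facet conditions for networks that are paths.

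Aardal (1998) used the inequalities in a cutting plane algorithm. She showed how to repair an effective capacity inequality that violates one of two facet conditions. She also separated flow covers in polynomial time when the capacities are equal and the client set is fixed. Otherwise the depot set, client set and arc set were chosen heuristically. Separation is NP-hard for general data, as it already is for knapsack covers (Klabjan, Nemhauser and Tovey (1998)), but hardness of this kind relies on large numbers.

Section 1 contains the formulation. In Section 2 we allow real coefficients on the flow variables, and show that the face of a submodular inequality is spanned by solutions with at most one closed depot. The tool is the decomposition of a difference of two flows into alternating paths. This is the classical route to submodularity (Gale and Politof (1981)), and it was applied to CFL with a reference assignment by An, Singh and Svensson (2017).

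In Section 3 we characterize the facets, using the minimum cut structure of Dulmage and Mendelsohn (1958). We then extend Aardal's repair procedure to arbitrary arc sets, and describe new facets. Section 4 gives separation algorithms. In Section 5 we show that exact separation is hard even for equal capacities and unit demands.

## 1 Problem Formulation

Let $M$ be the set of depots and $N$ the set of clients. The capacities $m_j$ and demands $d_k$ are positive rationals. For a vector $w$ and an index set $A$ we write $w(A)=\sum_{a\in A}w_a$. The set $X^{CFL}$ consists of the points $(v,y)$ with $y$ integral and

$$\sum_{j\in M}v_{jk}=d_k,\quad k\in N, \tag{1}$$
$$v_j:=\sum_{k\in N}v_{jk}\le m_jy_j,\quad j\in M, \tag{2}$$
$$0\le v_{jk}\le d_ky_j,\quad j\in M,\ k\in N, \tag{3}$$
$$y_j\le 1,\quad j\in M. \tag{4}$$

We put $z_j=1-y_j$, and call $z(S)$ the *closed mass* of $S\subseteq M$. Throughout we assume

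$$m(M\setminus\{j\})>d(N)\quad\text{for all } j\in M. \tag{5}$$

Let $X_T$ be the set of flows that are feasible when exactly the depots in $T$ are closed. We write $X_0$ for $X_\emptyset$ and $X_j$ for $X_{\{j\}}$. The flow $v_{jk}=d_km_j/m(M)$ is positive and leaves slack at every depot, and every $X_j$ is nonempty. Hence (1) describes the affine hull of $X^{CFL}$.

Choose $J\subseteq M$ and nonempty client sets $K_j$ for $j\in J$. Let $K=\bigcup_jK_j$ and $E=\{(j,k):j\in J,\ k\in K_j\}$. For $J'\subseteq J$, let $f(J')$ be the maximum flow from $J'$ to $K$ on the arcs of $E$. Let $\rho_j=f(J)-f(J\setminus\{j\})$, which is zero for $j\notin J$. The *submodular inequality* is

$$v(E)+\sum_{j\in M}\rho_jz_j\le f(J). \tag{6}$$

Aardal's heuristics search for three special cases.

- A *flow cover* has $K_j=K$ for all $j\in J$ and $\lambda=m(J)-d(K)>0$. Here $\rho_j=(m_j-\lambda)^+$.
- In a facet defining *effective capacity* inequality some depots serve all of $K$, and the others serve pairwise disjoint subsets.
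- A *single depot* inequality adds depots that serve all these clients, and also private clients of their own.

## 2 Submodular Inequalities with Real Coefficients

**Lemma 1** *Let $T_1,\dots,T_p$ partition $T\neq\emptyset$, and let $v\in X_T$ and $v^0\in X_0$. There are $v^i\in X_{T_i}$ such that $v-v^0=\sum_{i}(v^i-v^0)$.*

*Proof.* Regard $v-v^0$ as a flow, reversing the arcs on which it is negative. It is conserved at the clients. It therefore decomposes into cycles, and paths from depots with $v_j>v^0_j$ to depots with $v_j<v^0_j$. No path starts in $T$.

Give index $i$ to the paths ending in $T_i$, and index 1 to all other paths and cycles. Let $v^i$ be $v^0$ plus the paths and cycles of index $i$. Each arc flow and each depot load of $v^i$ lies between its values in $v^0$ and $v$, and the depots in $T_i$ have load zero. ∎

Let $c\in\mathbb R^{M\times N}$. For $s\in M\cup\{0\}$ let $g_s=\min\{cv:v\in X_s\}$, and let $F_s$ be the set of minimizers. We consider the inequality

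$$cv\ \ge\ g_0+\sum_{j\in M}(g_j-g_0)z_j. \tag{7}$$

Its coefficients $g_j-g_0$ are nonnegative. It is the inequality of Nemhauser and Wolsey (1981) for the value function of a transportation problem, taken at the full ground set.

**Lemma 2** *Inequality (7) is valid, and its face is affinely spanned by the tight points with at most one closed depot. The codimension of the face in* conv$(X^{CFL})$ *is $\dim\mathcal L-|N|$, where $\mathcal L$ is the space of vectors $a$ such that $av$ is constant on each $F_s$.*

*Proof.* Let $v\in X_T$ with $T\ne\emptyset$, and let $v^0\in F_0$. Apply Lemma 1 to the partition of $T$ into singletons. Then

$$cv-g_0=\sum_{j\in T}(cv^j-g_0)\ge\sum_{j\in T}(g_j-g_0).$$

If equality holds, then $v^j\in F_j$ for all $j\in T$. In the coordinates $(v,z)$ the point is then the affine combination $\sum_{j\in T}(v^j,e_j)-(|T|-1)(v^0,0)$.

It follows that an equation $av+bz=b_0$ holds on the face if and only if $av=b_0$ on $F_0$ and $av=b_0-b_j$ on each $F_j$. So the equations of the face correspond one-to-one to the elements of $\mathcal L$. ∎

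## 3 The Facet Defining Submodular Inequalities

### 3.1 Necessary and Sufficient Conditions

Let $\bar E=(M\times K)\setminus E$. From now on, in this section, $c$ is the indicator vector of $\bar E$. For $D\subseteq K$ let $\Gamma(D)$ be the set of depots joined to $D$ by an arc of $E$. For $s\in M\cup\{0\}$ put

$$\delta_s(D)=d(D)-m(\Gamma(D)\setminus\{s\}).$$

By (5), every partial flow that respects capacities and demands and avoids $s$ extends to a member of $X_s$. The max-flow min-cut theorem then gives

$$g_s=d(K)-f(J\setminus\{s\})=\max_{D\subseteq K}\delta_s(D). \tag{8}$$

Since $v(E)=d(K)-v(\bar E)$, inequalities (6) and (7) coincide.

We call the maximizers in (8) *$s$-critical*. The function $\delta_s$ is supermodular, so there are a smallest $s$-critical set $D_s^-$ and a largest one $D_s^+$. Both can be read off from one maximum flow. Let

$$H_s=M\setminus(\Gamma(D_s^+)\cup\{s\}).$$

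**Definition 1** Let $s\in M$. Call two clients of $D_s^-$ adjacent if they are joined by $E$ to a common depot other than $s$. The connected components $C$ of $D_s^-$ are the *$s$-components*. The sets $H_s\times C\subseteq\bar E$ are the *blocks*.

**Lemma 3** *Let $s\in M\cup\{0\}$.*

**(a)** *Let $v\in F_s$. Then $v$ vanishes on $\bar E\setminus(H_s\times D_s^-)$. If $D$ is $s$-critical, every depot in $\Gamma(D)\setminus\{s\}$ sends its whole capacity to $D$. In particular, $H_s\ne\emptyset$.*

**(b)** *Some $v\in F_s$ leaves slack at every depot of $H_s$, is positive on $H_s\times D_s^-$, and is positive on every arc of $E$ that enters $D_s^-$ from a depot other than $s$.*

**(c)** *If $D_0^+=\emptyset$, then some $v\in F_0$ leaves slack at every depot and is positive on every arc outside $\bar E$.*

*Proof.* For $v\in X_s$ and $D\subseteq K$,

$$v(\bar E)-\delta_s(D)=v\big(\bar E\setminus((M\setminus\Gamma(D))\times D)\big)+\sum_{j\in\Gamma(D)\setminus\{s\}}\Big(m_j-\sum_{k\in D}v_{jk}\Big).$$

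All terms on the right are nonnegative. They vanish if $v\in F_s$ and $D$ is $s$-critical. Taking $D=D_s^-$ and $D=D_s^+$ gives the first claim of (a). The set $H_s$ is nonempty because, by (5), not all depots other than $s$ are saturated.

For (b), reserve $\varepsilon$ units of flow on each listed arc and $\varepsilon$ units of slack at each depot of $H_s$. Subtract these amounts from the capacities and demands. For small $\varepsilon$, condition (5) and formula (8) still hold.

An $s$-critical set $D$ contains $D_s^-$, and $\Gamma(D)$ contains $\Gamma(D_s^-)$ and avoids $H_s$. So $\delta_s(D)$ decreases by exactly $\varepsilon|H_s||D_s^-|$, while the noncritical sets keep a smaller value. This decrease equals the flow reserved on $\bar E$. An optimal flow for the reduced data, together with the reserved flow, therefore belongs to $F_s$.

For (c), reserve in the same way on all arcs outside $\bar E$ and at all depots. For small $\varepsilon$ we still have $\delta_0(D)<0$ for all $D\ne\emptyset$, so the minimum remains zero. ∎

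We call a facet *trivial* if it is defined by a constraint (2) or by a constraint $v_{jk}\ge0$.

**Theorem 4** *Under assumption (5), the submodular inequality (6) defines a nontrivial facet of* conv$(X^{CFL})$ *if and only if*

**(F1)** *$m(\Gamma(D))>d(D)$ for every nonempty $D\subseteq K$,*

**(F2)** *$\bar E\neq\emptyset$, and every arc of $\bar E$ lies in a block,*

**(F3)** *the intersection graph of the blocks is connected.*

*The conditions can be checked with $|J|+1$ maximum flow computations. If $J\ne M$, the blocks in (F3) may be replaced by the $s$-components, $s\in J$.*

*Proof.* Condition (F1) says that $D_0^+=\emptyset$. Suppose that it fails, and take $j\in\Gamma(D_0^+)$. For every $D$, supermodularity gives

$$\delta_0(D\cup D_0^+)\ge\delta_0(D)+\delta_0(D_0^+)-\delta_0(D\cap D_0^+)\ge\delta_0(D).$$

For $s\in M$, the difference $\delta_s(D)-\delta_0(D)$ equals $m_s$ if $s\in\Gamma(D)$ and is zero otherwise, so it is nondecreasing in $D$. Hence $D_s^+\supseteq D_0^+$ for all $s$. By Lemmas 3(a) and 2, the equation $v_j=m_jy_j$ holds on the whole face. So the face is not a nontrivial facet.

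Assume (F1). Then $g_0=0$, and (6) reads

$$v(\bar E)\ge\sum_{j\in M}\rho_jz_j,\qquad \rho_j=\max_{D\subseteq K}\delta_j(D). \tag{9}$$

If $\bar E=\emptyset$, the face is the whole polytope. If an arc of $\bar E$ lies in no block, its flow is zero on the face, by Lemmas 3(a) and 2. So (F2) is necessary.

We now determine $\mathcal L$. Let $a\in\mathcal L$. Start from the flow of Lemma 3(c). A small amount can be moved between any two arcs outside $\bar E$ that enter the same client, without leaving $F_0$. So $a$ is equal on such arcs. After subtracting a unique combination of the rows of (1), we may assume that $a$ vanishes outside $\bar E$.

Next take $s\in M$ and the flow of Lemma 3(b). Two kinds of small changes stay within $F_s$.

- For $j,j'\in H_s$ and $k\in D_s^-$, move flow from $(j,k)$ to $(j',k)$. This gives $a_{jk}=a_{j'k}$.
- Let $k,k'\in D_s^-$ be joined by $E$ to a depot $i\ne s$, and let $j\in H_s$. Increase $v_{ik}$ and $v_{jk'}$, and decrease $v_{ik'}$ and $v_{jk}$. This gives $a_{jk}=a_{jk'}$.

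Hence $a$ is constant on every block.

Conversely, let $a$ vanish outside $\bar E$ and be constant on every block. Then $av=0$ on $F_0$. Let $s\in M$, let $v\in F_s$, and let $C$ be an $s$-component. By Lemma 3(a), the depots of $\Gamma(C)\setminus\{s\}$ send their whole capacity into $D_s^-$ along arcs of $E$, and therefore into $C$. The block $H_s\times C$ thus carries exactly $\delta_s(C)$. No other arc of $\bar E$ outside the blocks of $s$ carries flow. So $av$ is constant on $F_s$, and $a\in\mathcal L$.

By Lemma 2, under (F1) and (F2) the codimension of the face equals the number of connected components in (F3). If that number is one, the face is a facet. It is nontrivial because, by Lemma 3(b) and (c), it contains a point with slack at every depot, and every arc is positive at one of its points.

Finally, under (F1) only depots $s\in J$ have blocks. A depot outside $J$ lies in $H_s$ for all these $s$. If there is such a depot, two blocks intersect exactly when their client sets do. ∎

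**Example 1** Take four depots of capacity 4 and three clients of demand 3. Let $K_1=\{1,2\}$, $K_2=\{2,3\}$ and $K_3=\{3\}$. Then $(\rho_1,\rho_2,\rho_3)=(3,2,1)$, and the blocks are
$$\{2,3,4\}\times\{1\},\qquad \{3,4\}\times\{1,2\},\qquad \{4\}\times\{1,2,3\}.$$
The arc $(1,3)\in\bar E$ lies in no block. Adding client 3 to $K_1$ leaves the coefficients unchanged, and gives the facet
$$v_{21}+v_{31}+v_{41}+v_{32}+v_{42}+v_{43}\ge 3z_1+2z_2+z_3. \qquad ∎$$

### 3.2 Strengthening an Arbitrary Inequality

**Theorem 5** *Let $J\ne M$. In polynomial time, inequality (6) can be written, modulo (1), as a sum of constraints (2), constraints $v_{jk}\ge0$, and facet defining submodular inequalities with pairwise disjoint client sets.*

Consequently, if a point satisfying (1)–(4) violates (6), it violates these facets by at least the same total amount.

*Proof.* **Step 1.** Suppose that $D=D_0^+$ is nonempty. Let $A=\Gamma(D)$, and let $E'$ consist of the arcs of $E$ that do not leave $A$. No arc of $E'$ enters $D$. By Lemma 3(a), the depots in $A$ can send their whole capacity to $D$ along $E$. So, with any depot $s$ closed, the maximum flow on $E$ equals $m(A\setminus\{s\})$ plus the maximum flow on $E'$.

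Hence (6) is the sum of the constraints (2) for $j\in A$, nonnegativity constraints, and the submodular inequality for $E'$. The set $E'$ satisfies (F1), because $D$ is the largest 0-critical set. This step does not use $J\ne M$.

From now on the inequality has the form (9). Each of the following steps preserves (F1).

**Step 2.** If a client of $K$ lies in no set $D_s^-$, delete it together with its arcs. No $\rho_s$ changes, and the left-hand side of (9) loses nonnegative terms.

**Step 3.** If Step 2 does not apply and an arc $(j,k)\in\bar E$ lies in no block, move that arc to $E$. For each $s\in M$, either $k\notin D_s^-$ or $j\in\Gamma(D_s^+)\cup\{s\}$. In the first case $\delta_s(D_s^-)$ is unchanged, and in the second $\delta_s(D_s^+)$ is unchanged. No value of $\delta_s$ increases. So no $\rho_s$ changes, and (9) loses the term $v_{jk}$.

Moreover $j\in J$, since $k$ lies in some $D_s^-$ and every depot outside $J$ lies in $H_s$. Thus $J\neq M$ is preserved.

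**Step 4.** Suppose that neither step applies, that $K\ne\emptyset$, and that (F3) fails. Partition $K$ into $K^1,\dots,K^t$ according to the connected components of the intersection graph of the $s$-components. Let $\rho_s^i=\max\{\delta_s(D):D\subseteq K^i\}$.

The function $\delta_s$ is superadditive on disjoint sets, so $\sum_i\rho_s^i\le\rho_s$. Each set $D_s^-\cap K^i$ is a union of $s$-components, so

$$\rho_s=\sum_i\delta_s(D_s^-\cap K^i)\le\sum_i\rho^i_s .$$

Hence (9) is the sum of the submodular inequalities for the restrictions of $E$ to the sets $K^i$. Continue with each of them.

Steps 2 and 3 decrease the total size of the sets $\bar E$, and Step 4 is applied fewer than $|N|$ times. At termination every nonempty piece satisfies (F1)–(F3). ∎

The case $J=M$ is covered by Theorem 10(b) below, where the facet found may have real coefficients.

### 3.3 Facets from Partial Orders

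Let $(\mathcal P,\preceq)$ be a partial order with at least two elements and a connected comparability graph. To each $a\in\mathcal P$ attach a depot set $J_a$ and a client set $K_a$. These sets are nonempty and pairwise disjoint, and satisfy $\lambda_a=m(J_a)-d(K_a)>0$. Join $J_b$ to $K_a$ whenever $b\preceq a$, and let $\Lambda_a=\sum_{b\preceq a}\lambda_b$.

**Proposition 6** *If $\bigcup_aJ_a\ne M$, and every $J_a$ contains a depot with $m_j>\Lambda_a$, then (6) defines a facet. Its coefficients are $\rho_j=(m_j-\Lambda_a)^+$ for $j\in J_a$.*

*Proof.* Let $D\subseteq K$, and let $I$ be the order ideal generated by the elements $b$ with $D\cap K_b\neq\emptyset$. Then $\delta_0(D)\le-\sum_{b\in I}\lambda_b$, with equality only for $D=\bigcup_{b\in I}K_b$. This gives (F1). For $s\in J_a$, the value $\delta_s(D)$ exceeds $\delta_0(D)$ by $m_s$ if $a\in I$, and equals it otherwise. This gives the coefficients.

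If $m_s>\Lambda_a$, the unique $s$-critical set is $\bigcup_{b\preceq a}K_b$. The blocks of $s$ then contain all arcs of $\bar E$ that enter $K_a$, which gives (F2).

If moreover $a$ is not minimal, this critical set is a single $s$-component, since every client of $K_b$, $b\prec a$, is adjacent to every client of $K_a$. Every other component lies in such a set. These sets have a connected intersection graph because $\mathcal P$ is connected. ∎

An effective capacity structure is a minimum element with single depots above it. A single depot structure also has single depots below that element. These two types, together with the flow covers, account for at most $2^{O((|M|+|N|)\log|M|)}$ facets.

Now take one depot of capacity $u>|\mathcal P|$ and one client of demand $u-1$ for each element, and one further depot. Different orders give different facets, because $\bar E$ is the set of arcs that are zero on all of $F_0$. So this one polytope has $2^{\Omega(|M|^2)}$ submodular facets. The additional facets can also be much stronger.

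**Proposition 7** *For every $r\ge3$ there are an instance with $1+r(r+1)/2$ depots and a point with the following properties. The point satisfies (1)–(4) and all facet defining flow cover, effective capacity and single depot inequalities. For one facet of Proposition 6, the left-hand side of (9) at this point is only $2/(r-1)$ times its positive right-hand side.*

*Proof.* Take lower elements $b=1,\dots,r$. Take an upper element $q=\{b,b'\}$ above each of the $R=\binom r2$ pairs. Each element has one depot of capacity 4 and one client of demand 3, both named after it. There is one further depot $o$ of capacity 4. Proposition 6 gives the facet $v(\bar E)\ge3\sum_bz_b+\sum_qz_q$.

Let $\varepsilon=1/(4R)$. Set $z_q=\varepsilon$ for the upper depots and $z=0$ elsewhere. Client $q$ receives $3\varepsilon$ from each of its two lower depots, and client $b$ receives $\varepsilon$ from $o$. Every client receives the rest from its own depot. Constraints (1)–(4) hold, and the two sides of the facet are $\varepsilon r$ and $\varepsilon R$.

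Consider a nontrivial facet of one of the three types, in the form (9), and let $E$ and $\bar E$ now denote its arc sets. There is a depot set $U$ such that every client with more than one neighbour is joined to all of $U$ and to at most one other depot. The right-hand side is $\varepsilon\sum_q\rho_q\le1$. We may therefore assume that every client in $K$ is joined to its own depot, since otherwise $v(\bar E)\ge2$.

Let $\rho_q>0$ and $D=D_q^-$. Since $\Gamma(D)\supseteq D$, the inequality $3|D|>4|\Gamma(D)\setminus\{q\}|$ forces $q\in D=\Gamma(D)$. Thus $\rho_q=4-|D|$. There are two cases.

- Client $q$ is not joined to one of its lower depots. That arc lies in $\bar E$ and carries $3\varepsilon\ge\varepsilon\rho_q$.
- Otherwise $D=\Gamma(\{q\})=\{q,b,b'\}$ and $\rho_q=1$. Then $U$ consists of at least two of these three depots. Two different triples of this kind share at most one element, so this case occurs for at most one $q$. The arc $(o,b)$ lies in $\bar E$ and carries $\varepsilon$.

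The arcs used for different $q$ are distinct, so (9) holds. ∎

## 4 Separation Algorithms

In this section and the next, $(v^*,y^*)$ satisfies (1)–(4), and $z^*=\mathbf 1-y^*$.

### 4.1 An Exact Formulation

A *labelling* chooses, for each depot $s$ with $z_s^*>0$, a depot set $U_s\ni s$ and a client set $D_s$. Put

$$B=\bigcup_s\,(M\setminus U_s)\times D_s,\qquad \Phi=v^*(B)+\sum_sz_s^*\big(m(U_s\setminus\{s\})-d(D_s)\big). \tag{10}$$

**Proposition 8** *The point violates a submodular inequality if and only if there is a labelling with $\Phi<0$ and a flow $v^0\in X_0$ with $v^0(B)=0$. If $z^*(M)\le1$, the condition on $v^0$ may be dropped.*

*Proof.* Suppose that a submodular inequality is violated. By Step 1 of Theorem 5 we may assume that it has the form (9). Take $D_s=D_s^-$, $U_s=\Gamma(D_s)\cup\{s\}$ and $v^0\in F_0$. Then $B\subseteq\bar E$ and $\Phi<0$.

Conversely, take $E=(M\times N)\setminus B$. Modulo (1), inequality (6) is (7) with $c$ the indicator of $B$. Its right-hand side is $(1-z^*(M))g_0+\sum_sz^*_sg_s$. We have $g_s\ge d(D_s)-m(U_s\setminus\{s\})$. The first term is nonnegative if $g_0=0$ or if $z^*(M)\le1$. So $\Phi<0$ implies a violation. ∎

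Separation of the whole family is therefore a single mixed-integer program of polynomial size. Use binary variables $\alpha_{js}$ for $j\in U_s$ and $\beta_{ks}$ for $k\in D_s$, and continuous variables $e_{jk}\ge0$. Impose
$$e_{jk}\ge\beta_{ks}-\alpha_{js},\qquad v^0_{jk}\le d_k(1-e_{jk}),\qquad v^0\in X_0,\qquad \alpha_{ss}=1.$$
The objective (10) is linear in these variables.

### 4.2 Depot Sets of Small Closed Mass

Let $P=\mathrm{conv}(X^{CFL})\cap\{z(M)\le1\}$.

**Theorem 9** *The polytope $P$ is the convex hull of the points of $X^{CFL}$ with at most one closed depot. Its facets, other than $z_j\ge0$ and $z(M)\le1$, are exactly the facets of* conv$(X^{CFL})$ *that have the form (7).*

*Proof.* Write a point of $P$ as a convex combination, with weights $\alpha_T$, of one point $v^T\in X_T$ for each feasible $T$. From $\sum_T\alpha_T|T|\le1$ we get

$$\alpha_\emptyset\ge\sum_{T\ne\emptyset}\alpha_T(|T|-1).$$

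By Lemma 1, the point with closed set $T$, together with $|T|-1$ copies of the point with no closed depot, can be exchanged for $|T|$ points with one closed depot each. The weight $\alpha_\emptyset$ suffices for all these exchanges.

Consider a facet of $P$ that lies in none of the hyperplanes $z_j=0$ and $z(M)=1$. It contains a point with no closed depot and, for each $j$, a point with only $j$ closed. It therefore has the form (7), and is valid for $X^{CFL}$. The two polytopes have the same dimension, so it is a facet of both. The converse follows from Lemma 2. ∎

Linear optimization over $P$ thus takes $|M|+1$ transportation problems, and the disjunctive formulation of Balas (1998) describes $P$ by a linear program of polynomial size. We use the following consequence of the equivalence of optimization and separation (Grötschel, Lovász and Schrijver (1988), Chapter 6). If one can optimize over a rational polytope in polynomial time, then for a point of its affine hull one can, in polynomial time, either confirm membership or find a violated facet.

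**Theorem 10**

**(a)** *Given $S\subseteq M$ with $z^*(S)\le1$, one can in polynomial time either find a facet of* conv$(X^{CFL})$ *violated by $(v^*,y^*)$, or certify that the point satisfies every valid inequality whose $y$-variables belong to $S$.*

**(b)** *Given a violated inequality (6) or (7), one can find a violated facet of* conv$(X^{CFL})$ *in polynomial time, whatever the closed mass.*

**(c)** *Let $S\subseteq M$ and $\varepsilon>0$ be given, and let $L=\max(1,\lceil z^*(S)/\varepsilon\rceil)$. In time $|M|^{O(L)}$ times a polynomial, one can either find a violated valid inequality, or certify that the point lies in* conv$(X^{CFL})$ *after $z^*_j$ is replaced by $z^*_j/(1+\varepsilon)$ for $j\in S$ and by zero for $j\notin S$.*

*Proof.* Let $z'$ equal $z^*$ on $S$ and zero elsewhere.

(a) Separate $(v^*,z')$ from $P$. If it belongs to $P$, we have the certificate. Otherwise it violates a facet of the form (7). The coefficients of $z$ in (7) are nonnegative, so $(v^*,z^*)$ violates this facet too.

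(b) Take $v^0\in F_0$ and $\theta=1/\max(1,z^*(M))$. The point $\theta(v^*,z^*)+(1-\theta)(v^0,0)$ violates the given inequality and has closed mass at most one. By (a), with $S=M$, we find a facet that it violates. Since $(v^0,0)$ satisfies this facet, $(v^*,z^*)$ violates it.

(c) Let $P_L$ be the convex hull of the points of $X^{CFL}$ with at most $L$ closed depots. Let $\eta=z^*(S)/L\le\varepsilon$. Test whether $(v^*,z'/(1+\eta))\in P_L$. Reopening a depot preserves feasibility, so a positive answer gives the certificate.

Otherwise we obtain a violated inequality $cv\ge b_0+bz$ that is valid for $P_L$. Let $g_0=\min\{cv:v\in X_0\}$ and $\gamma=g_0-b_0\ge0$. For $v\in X_T$ with $T\neq\emptyset$, split $T$ into $p=\lceil|T|/L\rceil$ parts of size at most $L$. Lemma 1, with $v^0$ attaining $g_0$, gives $cv\ge b_0+b(T)-(p-1)\gamma$. As $p-1\le|T|/L$, the inequality

$$cv\ge b_0+\sum_j(b_j-\gamma/L)z_j \tag{11}$$

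is valid for $X^{CFL}$.

Put $\beta=bz'/(1+\eta)$. Then $\beta>cv^*-b_0\ge\gamma$. At $z'$ the sum in (11) equals $(1+\eta)\beta-\eta\gamma\ge\beta$, so $(v^*,z')$ violates (11). Replacing negative coefficients of $z$ by zero preserves validity, again because depots can be reopened. The resulting inequality is violated by $(v^*,z^*)$. ∎

*Remark:* Depots with $y_j^*=1$ can be added to $S$ at no cost. Moreover, the depots with a positive coefficient in a violated flow cover always have closed mass less than one; compare Observation 3 of Aardal (1998). Indeed, let $S=\{j\in J:m_j>\lambda\}$. Constraints (1) and (2) give

$$v^*((M\setminus J)\times K)\ \ge\ \sum_{j\in J}m_jz^*_j-\lambda\ \ge\ \sum_{j\in S}(m_j-\lambda)z_j^*+\lambda(z^*(S)-1). \tag{12}$$

Once such a set $S$ has been chosen, Theorem 10(a) replaces the heuristic choice of a client set and an arc set by an exact procedure.

## 5 The Complexity of Exact Separation

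The two problems below are in NP, since a given inequality can be evaluated by maximum flow computations. In both reductions the capacities and demands are integers of polynomial size. A client $k$ can then be replaced by $d_k$ unit clients, each receiving the flows $v^*_{jk}/d_k$. Once the depot sets are fixed, the functions that we minimize are sums over the clients, so this replacement does not change their minima.

### 5.1 Flow Cover Inequalities

**Theorem 11** *Deciding whether a point satisfying (1)–(4) violates a flow cover inequality is strongly NP-complete, even if all capacities are equal and all demands are one.*

*Proof.* We use the uniform sparsest cut problem. Given a connected simple graph on a set $V$ of $r$ vertices and a rational $\theta\ge r^{-2}$, it is NP-complete to decide whether some $W\subseteq V$ has $\mathrm{cut}(W)<\theta|W|(r-|W|)$. See Matula and Shahrokhi (1990) and, for unit weights, Bonsma et al. (2012).

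All capacities are $r$. For each vertex $a$ create a cluster consisting of

- a main depot with $z^*=1/r$,
- $r^2$ helper depots with $z^*=0$,
- a client of demand $r^3+r-1$.

Add one idle depot with $z^*=0$ and no flow. Let $w=1/(\theta r)\le r$. Each main depot sends $r-1$ to its own client. Each helper sends $w/r^2$ to the client of every neighbouring vertex. It sends the rest of its capacity, which is at least $r-1$, to its own client. Conditions (1)–(5) hold.

For $J\subseteq M$ and $K\subseteq N$, let $\zeta=z^*(J)\le1$ and $\lambda=r|J|-d(K)$, and put

$$\Psi=v^*((M\setminus J)\times K)-\zeta(r-\lambda).$$

If $\lambda\le0$, the first inequality of (12) gives $\Psi\ge0$. So a flow cover is violated exactly when $\Psi<0$ for some $J$ and $K$. Substituting the loads of the depots gives

$$\Psi=(1-\zeta)\,v^*((M\setminus J)\times K)+\zeta\,v^*(J\times(N\setminus K))-r\zeta(1-\zeta),$$

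with an additional term $r\zeta$ if the idle depot is in $J$.

Suppose that $\Psi<0$. Then the idle depot is not in $J$, and $1/r\le\zeta\le1-1/r$. Hence both $(1-\zeta)(r-1)$ and $\zeta(r-1)$ are at least $r\zeta(1-\zeta)$. It follows that a depot of a cluster lies in $J$ exactly when the client of that cluster lies in $K$.

If $J$ and $K$ consist of the clusters in $W$, then $\zeta=|W|/r$ and

$$\Psi=w\cdot\mathrm{cut}(W)-|W|(r-|W|)/r.$$

This is negative exactly when $\mathrm{cut}(W)<\theta|W|(r-|W|)$. ∎

So, unless P = NP, the fixed client set in Theorem 8 of Aardal (1998) cannot be dispensed with.

### 5.2 General Submodular Inequalities

**Theorem 12** *Deciding whether a point satisfying (1)–(4) violates a submodular inequality is strongly NP-complete, even if all capacities are equal, all demands are one, two depots have $y_j^*=2/3$, and all others have $y^*_j=1$.*

*Proof.* We use the directed multiway cut problem with two terminals, which is NP-complete by Garg, Vazirani and Yannakakis (1994). We are given an integer $h$ and a loopless digraph with vertex set $V$, terminals 1 and 2, and $x\geq1$ arcs, possibly parallel. The question is whether there are sets $R_1,R_2\subseteq V$, with $s\in R_s$ and $3-s\notin R_s$, such that

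$$|\mathrm{out}(R_1)\cup\mathrm{out}(R_2)|\le h.$$

Here $\mathrm{out}(R)$ is the set of arcs leaving $R$. Let $\mu_s$ be the minimum of $|\mathrm{out}(R_s)|$. We may assume that $0\le h<\mu_1+\mu_2$. Choose integers $0\le h_s\le\mu_s$ with $h_1+h_2=h+1$.

Let $W=V\setminus\{1,2\}$, $d=30x|V|$ and $u=10d$. There is one depot for each vertex and one further depot $o$, all of capacity $u$. There is one client for each vertex, of demand $d$ for the terminals and $u-3x$ for the vertices in $W$. Set $z^*_1=z_2^*=1/3$ and $z^*=0$ elsewhere. The flow $v^*$ is the sum of the following:

- one unit from depot $b$ to client $a$, for each arc $(a,b)$;
- $x$ units from each depot in $W$ to each terminal client;
- $\tau_s=d/3-x|W|-h_s$ units from $o$ to client $s$, for $s=1,2$;
- the remaining demand of each client, from its own depot.

A depot in $W$ has load at most $u$, and sends at least $u-4x$ to its own client. Depot $s$ sends $2d/3+h_s-|\mathrm{out}(\{s\})|$ to client $s$, which lies between $2d/3-x$ and $2d/3$. With these bounds, (1)–(5) are readily verified. Since $z^*(M)\le 1$, Proposition 8 shows that it suffices to minimize $\Phi$.

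Let $A_j=\{s:j\in U_s\}$ and $A'_k=\{s:k\in D_s\}$. Then

$$\Phi=\sum_{j,k}v^*_{jk}\,\varphi(A_j,A'_k)+\tfrac13\sum_j|A_j|(u-v_j^*)-\tfrac23u,$$

where $\varphi(A,A')=\mathbf 1[A'\not\subseteq A]+(|A|-|A'|)/3$. The value of $\varphi$ is zero if $A=A'$, and lies in $[1/3,1]$ otherwise.

If $A_a\ne A'_a$ for some $a\in W$, then setting $A_a=A'_a$ decreases $\Phi$ by at least $(u-4x)/3-4x>0$. So in a minimizing labelling $U_s\cap W=D_s\cap W$ for $s=1,2$.

Call the pair $(U_s,D_s)=(\{s\},\emptyset)$ *void*. By (10), a pair with $m(U_s\setminus\{s\})\ge d(D_s)$ can be replaced by the void pair without increasing $\Phi$. We simplify the labelling in three steps.

1. If $U_s$ contains $o$ or $3-s$, replace the pair by the void pair.
2. If $D_s$ contains client $3-s$, remove that client. This adds $d/3$ to the sum in (10). It also removes from $B$ the arc from depot $3-s$ to its own client, which carries more than $d/3$.
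3. If now $s\notin D_s$, replace the pair by the void pair.

Each pair is now either void or of the form $U_s=D_s=R_s$ with $s\in R_s\subseteq W\cup\{s\}$. Apart from the flows that stem from arcs of the digraph, such a pair contributes

$$x|W\setminus R_s|+\tau_s+\tfrac13\big(3x|W\cap R_s|-d\big)=-h_s$$

to $\Phi$. If both pairs are void, then $\Phi=0$. If only pair $s$ is not void, then $\Phi=|\mathrm{out}(R_s)|-h_s\ge0$. If neither is void, then

$$\Phi=|\mathrm{out}(R_1)\cup\mathrm{out}(R_2)|-(h+1).$$

So a submodular inequality is violated exactly when the multiway cut instance has answer yes. ∎

At the points used in Theorems 11 and 12 the total closed mass is at most one. By Theorem 10(a), separation over the entire polytope conv$(X^{CFL})$ is polynomial at these points. The hardness therefore comes from requiring the flow coefficients to be zero or one.

## 6 Concluding Remarks

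Under assumption (5), the facet question for the submodular inequalities is settled by Theorem 4, and any violated member of the family can be turned into a violated facet in polynomial time. Finding a violated member is strongly NP-complete even for equal capacities and unit demands. For a given depot set of closed mass at most one, it is better to allow real coefficients, since separation then becomes both polynomial and exact.

Several limitations remain. Theorem 10(a) does not choose the set $S$, and Theorem 10(c) is polynomial only for bounded closed mass. We do not know whether some family containing all submodular inequalities can be separated in polynomial time at arbitrary points. Kolliopoulos and Moysoglou (2014) showed that the submodular inequalities leave an unbounded integrality gap in the worst case, and our results do not alter this. We have not tested the algorithms computationally.
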